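# Can a Fourier Neural Operator Replace a Tree Code? Sharp Cost Bounds for Clustered Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonuniform Fourier neural operator of NEOPIC maps a particle measure to its electric field, at a cost per particle that depends neither on the distribution nor on the number of Fourier modes. We determine, up to logarithmic factors, how large it must be to resolve arbitrarily clustered particles. We require the error at each point to be no larger than the field of the nearest fraction $\eta$ of the particles. For softening length $\delta$ and mode cutoff $m$ in dimension $d$, the least possible product of depth and width is $\min\{\eta^{-1},1+(m\delta)^{-d}\}$. The lower bound holds for arbitrary weights when the transforms are nonuniform FFTs. Computing all $N_p$ forces accurately then costs as much as the cheaper of direct summation and a uniform mesh of spacing $\delta$. One change removes this obstruction: evaluating the transforms at a learned linear function of the features. Polylogarithmic depth and width then suffice, and all forces are obtained in nearly linear time. We also show that linear, nonadaptive nonlinear and adaptive solvers need $\delta^{-d}$, $\min\{\eta^{-2},\delta^{-d}\}$ and $\min\{\eta^{-1},\delta^{-d}\}$ sums over the particles, respectively, and we find the optimal convergence exponent for the unsoftened field of $L^p$ densities.

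## 1. Introduction

The field solvers of particle methods distribute their resolution in one of two ways. Particle-in-cell (PIC) and particle-in-Fourier (PIF) methods [2,3] spread it uniformly in space, so that resolving a length $\delta$ takes about $\delta^{-d}$ unknowns. Tree codes and fast multipole methods [4,5] put it where the particles are, and their cost remains nearly linear in the number of particles $N_p$ under strong clustering.

Muralikrishnan et al. [1] recently proposed NEOPIC, which replaces the field solver by a nonuniform Fourier neural operator (NUFNO) acting on the particle measure. It can be trained on data from either family. With $L$ layers, $d_v$ channels and nonuniform FFTs (NUFFTs) of kernel width $w$, its transforms cost about $Ld_vw^d$ operations per particle, independently of the number of modes. The authors name highly clustered distributions as a future application. Their quantitative approximation result is that the NUFNO can reproduce PIF [1, Proposition 1]. It does not say whether depth and nonlinearity give any advantage on a target that is linear in the charge.

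In this work we ask *how large the operator must be to adapt to every particle distribution as a tree code does, and whether the inexpensive Fourier modes can supply this adaptivity.* We measure adaptivity by the *mass resolution* $\eta$, the fraction of nearest particles whose field bounds the error. Our contributions, stated here up to logarithmic factors, are the following.

1. The sharp size of the NUFNO: $Ld_v$ must be of order $\min\{\eta^{-1},1+(m\delta)^{-d}\}$ (Theorems 1 and 3). Additional modes bring no gain until $m$ reaches $\eta^{1/d}/\delta$.
2. A variant with *moving nodes*, which reaches mass resolution $\eta$ with polylogarithmic $Ld_v$ and $\eta^{-1}$ modes (Theorem 2). Its Fourier layers sort the particles by cumulative mass, and no tree is supplied to it.
3. Optimal bounds, independent of the architecture, that separate the effect of nonlinearity from that of depth (Theorem 4).
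4. The optimal error $D^{-(p-d)/(d(p-1))}$ for the Coulomb field of $L^p$ densities computed from $D$ sums. No linear solver, including PIF, improves on $D^{-(p-d)/(dp)}$ (Theorem 5).

### 1.1. Related work

The layers of [1] are those of Lingsch et al. [6]. Approximation rates for Fourier neural operators on function spaces are given in [7], and Lanthaler et al. [8] separate them from linear reconstruction for transport problems with discontinuities. Chen and Rignanese [9] compare linear and nonlinear operators for long-range interactions experimentally. To our knowledge, no matching upper and lower bounds were known for the NUFNO on particle measures.

The architecture closest to our variant is Geo-FNO [10], which learns a deformation of the domain to a latent grid. We use that idea in every layer, with nodes that depend on the current features and need not preserve the geometry. NUNO [11] and NEMORA [12] instead supply the network with a spatial hierarchy.

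Novak [13] showed that adaptively chosen linear measurements can outperform fixed ones on nonsymmetric convex sets, with rates $D^{-1}$ against about $D^{-1/2}$ for a class of nonnegative sequences; see also [14]. The exponent two also occurs in deterministic sketching [15]. These results are the closest precedents of Theorem 4, which concerns the Coulomb field at all scales simultaneously, with a tolerance that depends on the input and on the point. The nonadaptive rate in Theorem 5 is that of classical Sobolev widths [16]; our contribution there is the adaptive rate.

Several of our tools are standard. Lower bounds from the Borsuk–Ulam theorem appear in [17], and topological bounds for pooling networks in [18]. We use dyadic Gaussian splitting with local plane waves as in [19], the ordering of particles by cell keys of [20], soft thresholding [21], random Fourier features [22] and a trace bound for the rank [23]. Routing by computed addresses appears for transformers in [24].

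Section 2 fixes the setting. Section 3 proves the lower bound, and Section 4 constructs the networks. Section 5 treats general solvers, Section 6 gives the consequences for the cost, and Section 7 concludes.

## 2. Field solvers on measures

### 2.1. Notation and mass resolution

Let $d\ge2$, $\Omega=[0,1]^d$, $0<\delta\le\frac12$ and $0<\eta\le\eta_0$, where $\eta_0=\eta_0(d)$ is small. Positive constants $c,C$ depend only on $d$. Put $\lambda=\log(1/(\delta\eta))\ge 2$. We write $X\lesssim Y$ if $X\le\lambda^CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. We also set $\operatorname{clip}(t)=t_+-(t-1)_+$.

The softened free-space field of a probability measure $\mu$ on $\Omega$ is
$$
E[\mu](x)=\int K(x-y)\,d\mu(y),\qquad K(z)=\frac{z}{(|z|^2+\delta^2)^{d/2}} .
$$
Let $r=r(\mu,x)$ be the least radius of a closed ball about $x$ with mass at least $\eta$, and define
$$
\mathcal N_\eta[\mu](x)=\int_{|x-y|<r}|K(x-y)|\,d\mu(y)+\eta\,(r+\delta)^{1-d}.
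$$
This measures the field of the nearest $\eta N_p$ particles, which is the part that a tree code leaves to direct summation. Since $|K|\le\delta^{1-d}$ and $r\le\sqrt d$,
$$
c\eta\le\eta(r+\delta)^{1-d}\le\mathcal N_\eta[\mu](x)\le2\eta\delta^{1-d}.\tag{1}
$$

**Definition 1 (Mass resolution).** An operator $\mathcal G$ has mass resolution $\eta$ if
$$
|\mathcal G[\mu](x)-E[\mu](x)|\le\mathcal N_\eta[\mu](x)
$$
for every probability measure $\mu$ on $\Omega$ and every $x\in\Omega$.

### 2.2. The operator

Let $\mathcal K_m=\{-m,\dots,m-1\}^d$ and $M=(2m)^d$. A NUFNO consists of an affine lifting $u^0:\Omega\to\mathbb R^{d_v}$, the layers
$$
u^{\ell+1}(x)=\sigma\Big(\mathcal W_\ell u^\ell(x)+b_\ell+\operatorname{Re}\sum_{k\in\mathcal K_m}R_\ell(k)\,e^{2\pi ik\cdot\zeta_\ell(x)}\int u^\ell(y)\,e^{-2\pi ik\cdot\zeta_\ell(y)}d\mu(y)\Big)
$$
for $0\le\ell<L$, and a pointwise two-layer projection. The last Fourier layer has no activation. Our constructions work for both ReLU and GELU, and our lower bounds allow any continuous $\sigma$.

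The operator of [1] has **fixed nodes**, $\zeta_\ell(x)=x$. We speak of **moving nodes** if
$$
\zeta_\ell(x)=Z_\ell u^\ell(x),\qquad Z_\ell\in\mathbb R^{d\times d_v}.
$$
In both cases $\mu$ enters only through integrals, so evaluation on particles with exact transforms is exact, as in [1, Lemma 1]. We keep the normalization of the positions fixed, as does the error analysis of [1].

A NUFFT of width $w$ spreads each channel onto a periodic grid of $4m$ points per axis and then applies a fixed linear map. Its window is centred, covers $w$ cells per axis and is continuous inside its support. The inverse transform is the adjoint. The effect is to perturb each exponential by at most a tolerance $\varepsilon$, for which $w=O(\log(1/\varepsilon))$ suffices [25].

## 3. A lower bound for fixed nodes

**Lemma 1 (Test sites).** Let $z_1,\dots,z_n$ be distinct points of a translate of $A\delta\mathbb Z^d$, with $A=A(d)$ large. For $|v|\le1$ and a vector field $F$, put
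$$
\Delta_j(v)=K(\cdot-z_j-v\delta e_1)-K(\cdot-z_j+v\delta e_1),\qquad \Phi_i(F)=F_1(z_i+\delta e_2)-F_1(z_i).
$$
With $c_*=2^{-d/2}-3^{-d/2}$,
$$
\Phi_i(\Delta_i(\pm1))=\pm2c_*\delta^{1-d},\qquad\sum_{j\ne i}\sup_{|v|\le1}|\Phi_i(\Delta_j(v))|\le c_*\delta^{1-d}.
$$

*Proof.* The identity follows by substitution. For $j\ne i$, the quantity $\Phi_i(\Delta_j(v))$ is a mixed second difference of $K_1$. Since $|\nabla^2K(z)|\le C|z|^{-d-1}$, its modulus is at most $C\delta^2|z_i-z_j|^{-d-1}$. The sum over the lattice is at most $CA^{-d-1}\delta^{1-d}$. ∎

**Lemma 2 (Indistinguishable clusters).** Let $U\subset\Omega$ be a cube of side $h$. Consider configurations of $N_p$ equal particles, two at the corners $(0,\dots,0)$ and $(1,\dots,1)$ and the rest in $U$. Suppose that on these configurations the function $\mathcal G[\mu]$ is determined by $D\ge1$ real numbers that depend continuously on the positions. If $D\le c\min\{N_p,(h/\delta)^d\}$, then one such configuration satisfies
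$$
\int|\mathcal G[\mu]-E[\mu]|\,d\mu\ \ge\ \frac{c\,\delta^{1-d}}{D}\ \ge\ c'D^{-1/d}\int|E[\mu]|\,d\mu .
$$

*Proof.* Choose $n=2D$ sites as in Lemma 1 whose $\delta$-neighbourhoods lie in $U$. Let $s=\lfloor(N_p-2)/(3n)\rfloor$ and $\omega=s/N_p\ge c/D$. For $v\in[-1,1]^n$, place $s$ particles at each of
$$
z_j,\qquad z_j+\delta e_2,\qquad z_j+v_j\delta e_1 .
$$
Add the two corner particles, and put the remainder on the points $z_j$, at most three on each. The resulting measures $\mu_v$ satisfy
$$
E[\mu_v]-E[\mu_{-v}]=\omega\sum_j\Delta_j(v_j).
$$

Identify $S^D$ with the polynomials $q$ of degree at most $D$ whose coefficient vector has norm one. Such a polynomial has at most $D$ zeros. Hence the $D$-th largest of $|q(1)|,\dots,|q(n)|$ is positive, and by compactness it is at least some $\tau>0$ independent of $q$. Let $v_j(q)$ be $q(j)/\tau$ truncated to $[-1,1]$. The map $q\mapsto v(q)$ is odd and continuous, and at least $D$ entries of $v(q)$ equal $\pm1$.

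By the Borsuk–Ulam theorem, every continuous map $S^D\to\mathbb R^D$ identifies two antipodal points. Thus $\mathcal G[\mu_v]=\mathcal G[\mu_{-v}]$ for some $v=v(q)$. Whenever $|v_i|=1$, Lemma 1 gives
$$
|\Phi_i(E[\mu_v]-E[\mu_{-v}])|\ge\omega c_*\delta^{1-d}.
$$
The four errors at $z_i$ and $z_i+\delta e_2$, for the two measures, therefore sum to at least this amount. These points have mass at least $\omega$ in both measures. Hence the two mean errors sum to at least $D\omega^2c_*\delta^{1-d}$, which proves the first inequality.

The particles associated with one site have mass at most $C/D$. A sum of $(1+|a|)^{1-d}$ over $n$ distinct points $a\in\mathbb Z^d$ is at most $Cn^{1/d}$. Thus $|E[\mu_{\pm v}]|\le C\delta^{1-d}D^{1/d-1}$, which proves the second inequality. ∎

**Theorem 1 (Modes do not resolve clusters).** Fix $N_p\ge1/\eta$. Suppose that a NUFNO with fixed nodes satisfies
$$
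\int|\mathcal G[\mu]-E[\mu]|\,d\mu\le2\eta\delta^{1-d}\tag{2}
$$
for all configurations of $N_p$ equal particles. By (1), this holds if it has mass resolution $\eta$.

(i) If it is evaluated with NUFFTs of width $w$, then, whatever its weights,
$$
Ld_vw^d\ge c\min\{\eta^{-1},(m\delta)^{-d}\}.
$$

(ii) If it is evaluated with direct transforms, and (2) persists whenever the exponentials in the forward transforms are perturbed by at most $\varepsilon\le\frac12$, then the same bound holds with $w=\lceil C\log(1/\varepsilon)\rceil$.

*Proof.* Let $U$ be a closed cube of side $1/(16m)$ inside $(0,1/(8m))^d$.

(i) The edges of the windows lie at multiples of $1/(8m)$. Hence at most $w^d$ windows are nonzero on $U$, and they are continuous there. In each layer and channel, the particles in $U$ contribute to at most $w^d$ grid values. This gives at most $D=Ld_vw^d$ numbers.

By induction over the layers, these numbers depend continuously on the positions and determine every function $u^\ell$. Indeed, once $u^\ell$ is known, so are the contributions of the two corner particles to the next transform. If $D>c\min\{N_p,(m\delta)^{-d}\}$, the claim holds. Otherwise Lemma 2 and (2) give $c/D\le2\eta$.

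(ii) On $U$, replace each exponential by its Taylor polynomial of degree less than $w$ about a point $y_0\in U$. Since $|2\pi k\cdot(y-y_0)|\le C$, the error is at most $C^w/w!\le\varepsilon$. The particles in $U$ now enter only through the moments $\int_Uu^\ell(y)y^\alpha d\mu$ with $|\alpha|<w$. There are at most $w^d$ of these per layer and channel, and the argument of (i) applies. ∎

**Remark 1 (Normalization and relative error).** These configurations have bounding box $\Omega$, so Theorem 1 also covers the min–max normalization of [1]. The proof also shows that the relative $L^1$ error at the particles can be as large as $c(Ld_vw^d)^{-1/d}$, as long as $Ld_vw^d\le c\min\{N_p,(m\delta)^{-d}\}$. This error floor does not decrease with $m$.

## 4. Operators that adapt to the particles

### 4.1. From programs to networks

A *program* is a list of real functions on $\Omega$, which may depend on $\mu$. It starts with the coordinates. Each further function is obtained from earlier ones by an affine combination, a positive part, a product of two functions, a cosine, or a *Fourier instruction*
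$$
u\longmapsto\operatorname{Re}\sum_{k\in\mathcal K_m}R(k)\,e^{2\pi ik\cdot\zeta(x)}\int u(y)e^{-2\pi ik\cdot\zeta(y)}d\mu(y).
$$
For fixed nodes $\zeta(x)=x$, and for moving nodes $\zeta$ consists of $d$ earlier functions. The *length* counts instructions, with an affine combination counted by its number of terms. A program is *tame* if:

- every chain of dependent instructions has at most $H\lesssim1$ members;
- all values, all wave vectors used, and the sum of the moduli of the coefficients of each instruction are bounded by some $B\ge2$ with $\log B\lesssim1$;
- it can be executed while storing $\lesssim1$ functions, with long sums accumulated term by term.

**Lemma 3 (Realization).** A tame program of length $S$ is reproduced to within $\eta^2$, uniformly in $\mu$ and $x$, by a NUFNO with the same modes and type of nodes, with $d_v\lesssim1$ and $L\lesssim S$. This holds with exact transforms and with NUFFTs of a width $w\lesssim1$.

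*Proof.* ReLU and GELU satisfy $\sigma(z)-\sigma(-z)=z$. A stored function therefore passes exactly through a layer as a pair of channels, and affine combinations are exact. A Fourier instruction takes one layer.

Products and cosines of arguments in $[-2B,2B]$ are approximated to within $\varepsilon$ by ReLU networks of bounded width and depth $O(\log^2(B/\varepsilon))$ [26, Section III]. We realize them by layers with $R_\ell=0$. For GELU, $\sigma(tz)/t\to z_+$ uniformly as $t\to\infty$, so rescaled networks of the same size have error at most $2\varepsilon$.

Take NUFFT tolerance $\varepsilon$. On arguments bounded by $2B$, each instruction is then executed with error at most $CB^2\varepsilon$, and each exact instruction is $CB^3$-Lipschitz in the supremum norm. By induction along the chains, all errors are at most $(CB)^{3H+3}\varepsilon$, provided this is less than one. It can be made at most $\eta^2/d$ with $\log(1/\varepsilon)\lesssim1$. Executing the instructions one at a time gives the stated size. ∎

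### 4.2. Reduction to single scales

Set
$$
\Lambda=C_0\lambda,\qquad\theta=c_0\eta\Lambda^{1-d},
$$
where first $c_0$ is chosen small and then $C_0$ large. In particular, each of the finitely many error terms of the form $C\delta^{1-d}e^{-c\Lambda^2}$ below is at most $\theta/4$.

For $j\in\mathbb Z$ let $h_j=2^{-j}$, $a_j=h_j^{1-d}e^{-\delta^2/h_j^2}$ and
$$
K_j(z)=\frac{2z}{\Gamma(d/2)}\int_{h_j/2}^{h_j}e^{-(|z|^2+\delta^2)/s^2}\frac{ds}{s^{d+1}}=:a_j\phi_j(z/h_j).
$$
Then $\sum_jK_j=K$ and $\sum_j|K_j|=|K|$. Each $\phi_j$ is a mixture, with bounded total weight, of the functions $ze^{-|z|^2/s^2}$, $\frac12\le s\le1$. Consequently
$$
|\phi_j(z)|\le Ce^{-|z|^2/2},\qquad|\hat\phi_j(\xi)|\le Ce^{-|\xi|^2},\qquad\sum_{h_j\ge s}a_j\le C(s+\delta)^{1-d}\quad(s\ge0),\tag{3}
$$
where the last bound is a geometric sum. Let $E_j=K_j*\mu$ and $\mathcal J=\{j:\delta/\Lambda\le h_j\le1/\theta\}$. Then $|\mathcal J|\le C\lambda$ and
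$$
\sum_{j\notin\mathcal J}|E_j|\le C\theta+C\delta^{1-d}e^{-\Lambda^2/2}\le C\theta.\tag{4}
$$

For $W\ge\Lambda h_j$, Poisson summation and (3) give
$$
\Big|\phi_j(z/h_j)-\sum_{|q|_\infty\le\Lambda W/h_j}\gamma_q\,e^{2\pi iq\cdot z/W}\Big|\le Ce^{-c\Lambda^2}\quad\text{for }|z|_\infty\le\tfrac34W.\tag{5}
$$
Here $q\in\mathbb Z^d$, $\gamma_q=(h_j/W)^d\hat\phi_j(qh_j/W)$ and $\sum_q|\gamma_q|\le C$. The error consists of the periodic images and the omitted frequencies, both of which are Gaussian tails.

Let $S_t(v)=(v-t)_+-(-v-t)_+$ be the soft threshold, applied componentwise.

**Lemma 4 (Thresholding).** Fix $\mu$ and $x$, and suppose that
$$
|F_j-E_j(x)|\le\theta a_j\qquad(j\in\mathcal J).\tag{6}
$$
Then $F=\sum_{j\in\mathcal J}S_{\theta a_j}(F_j)$ satisfies $|F-E[\mu](x)|\le\mathcal N_\eta[\mu](x)-\eta^2$.

*Proof.* If scalars satisfy $|f-e|\le t$, then $S_t(f)$ lies between $0$ and $e$, and within $2t$ of $e$. The error at scale $j$ is therefore at most $\min\{|E_j(x)|,C\theta a_j\}$.

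For $h_j\ge r/\Lambda$ we use the second bound. By (3), these scales contribute at most
$$
C\theta\Lambda^{d-1}(r+\delta)^{1-d}=Cc_0\,\eta(r+\delta)^{1-d}.
$$
For $h_j<r/\Lambda$ we use the first bound. Sources with $|x-y|\ge r$ then satisfy $|x-y|/h_j>\Lambda$, so these scales contribute at most
$$
\int_{|x-y|<r}|K(x-y)|\,d\mu(y)+C\delta^{1-d}e^{-\Lambda^2/2}.
$$
Add (4). By (1) and the choice of constants, the terms other than the integral sum to at most $\frac12\eta(r+\delta)^{1-d}$. The remaining half of $\eta(r+\delta)^{1-d}$ is at least $\eta^2$, since $\eta\le\eta_0$. ∎

### 4.3. Sums over cells

At a fine scale there are many more cells than modes, but few cells can carry substantial mass. We give each such cell its cumulative mass as an address. The addresses of heavy cells are then separated, however close the cells are in space. The Fourier layers compute the addresses themselves, one bit at a time.

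**Lemma 5 (Sorting by mass).** Let $1\le n\le C\lambda$, $0<\beta\le\frac12$ and $\log(1/\beta)\le C\lambda$. Suppose that functions $\chi,b_1,\dots,b_n:\Omega\to[0,1]$ and $f:\Omega\to[-1,1]$ are given, with $b_l\in\{0,1\}$ on $X=\{\chi>0\}$. Put $\nu=\chi\mu$, and for $x\in X$ let
$$
C_l(x)=\{y\in X:b_i(y)=b_i(x)\text{ for all }i\le l\}.
$$
There is a tame program with moving nodes, length $\lesssim1$ and $M\lesssim1/\beta$ that computes $\int_{C_n(x)}f\,d\nu$ for $x\in X$ to within $(n+1)\beta+\theta^2$. If $\nu(C_n(x))\ge(n+1)\beta$, the error is at most $\theta^2$. The same holds with fixed nodes, length $\lesssim1/\beta$ and only the mode $k=0$.

*Proof.* *The program.* With the Chebyshev polynomial $T_P$, let
$$
\kappa(t)=\frac{T_P(1+\cos t-\cos\beta)}{T_P(2-\cos\beta)}=\sum_{q=0}^P\kappa_q\cos qt .
$$
Then $\kappa(0)=1$ and $|\kappa|\le1$, so $|\kappa_q|\le2$, and $|\kappa'|\le P$ by Bernstein's inequality. For $\beta\le|t|\le1$ the numerator has modulus at most one, which gives $|\kappa(t)|\le\kappa_*:=2e^{-c\beta P}$.

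Each point carries a gate $g_l$ and an address $t_l$, starting from $g_0=1$ and $t_0=0$. Define
$$
\mathcal A_l\varphi(x)=g_l(x)\int\kappa\big(t_l(x)-t_l(y)\big)\,g_l(y)\varphi(y)\,d\nu(y).
$$
With $b=b_{l+1}$, $p_1=\mathcal A_lb$ and $p_0=\mathcal A_l(1-b)$, set
$$
g_{l+1}=\operatorname{clip}\Big(\frac{bp_1+(1-b)p_0}{\beta}-l-1\Big),\qquad t_{l+1}=t_l+\frac{bp_0-(1-b)p_1}{2}.\tag{7}
$$
The output is $\mathcal A_nf$.

*An ideal recursion.* On $X$, let $(\bar g_l,\bar t_l)$ solve (7), from the same initial values, with $\mathcal A_l$ replaced by
$$
\bar{\mathcal A}_l\varphi(x)=\bar g_l(x)^2\int_{C_l(x)}\varphi\,d\nu .
$$
Write $\nu_l(x)=\nu(C_l(x))$. We claim that
$$
\bar g_l=\operatorname{clip}(\nu_l/\beta-l)\qquad(l\ge1).\tag{8}
$$
The recursion gives $\bar g_{l+1}=\operatorname{clip}(\bar g_l^2\nu_{l+1}/\beta-l-1)$. If $\bar g_l=1$, this is the claim. If $\bar g_l<1$, then $\nu_{l+1}\le\nu_l<(l+1)\beta$, and both expressions vanish. This proves (8). It also shows that $\bar g_{l+1}>0$ forces all earlier gates to equal one.

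Assign to $X$ the interval of length $\nu(X)$ centred at zero. Recursively split the interval of each class into a left part for the next bit $0$ and a right part for the next bit $1$, with lengths equal to the masses of the two subclasses. While the gates equal one, the address update in (7) moves from the midpoint of an interval to the midpoint of the appropriate part. Hence, wherever $\bar g_l(x)>0$, the address $\bar t_l(x)$ is the midpoint of the interval of $C_l(x)$.

Two different classes with positive gates have masses greater than $\beta$, by (8). Their addresses therefore differ by an amount between $\beta$ and $1$. Within a class, addresses and gates agree. It follows that $\mathcal A_l\varphi$, evaluated with the ideal gates and addresses, differs from $\bar{\mathcal A}_l\varphi$ by at most $\kappa_*$ whenever $|\varphi|\le1$.

*Stability.* Let $e_l=\sup_X(|g_l-\bar g_l|+|t_l-\bar t_l|)$. Since all gates lie in $[0,1]$ and $\nu$ is carried by $X$,
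$$
|\mathcal A_l\varphi-\bar{\mathcal A}_l\varphi|\le\kappa_*+2(P+1)e_l,\qquad e_{l+1}\le e_l+\frac2\beta\big(\kappa_*+2(P+1)e_l\big).
$$
As $e_0=0$, we get $|\mathcal A_nf-\bar{\mathcal A}_nf|\le(CP/\beta)^{n+1}\kappa_*$. This is at most $\theta^2$ for $P=\lceil C_1\lambda^2/\beta\rceil$ with $C_1$ large. By (8), $\bar{\mathcal A}_nf$ is the required integral if $\nu_n\ge(n+1)\beta$. Otherwise it differs from that integral by at most $\nu_n<(n+1)\beta$.

*The transforms.* For moving nodes, take the least $m$ with $m^d>P$, and put
$$
\zeta=\frac{t_l}{2\pi}\,(1,m,\dots,m^{d-1}).
$$
If $k$ is the vector of base-$m$ digits of $q\le P$, then $2\pi k\cdot\zeta=qt_l$. The integral in $\mathcal A_l$ is thus one Fourier instruction, with $R(k)=\kappa_q$ and $M\le CP$.

For fixed nodes, expand $\cos q(t_l(x)-t_l(y))$ into products of sines and cosines. Compute the resulting $2(P+1)$ integrals one after another with the mode $k=0$, accumulating the result.

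In both versions the chains of dependent instructions have length $O(n)$, and $|t_l|\le n$ on all of $\Omega$. Both programs are tame. ∎

### 4.4. Upper bounds

**Theorem 2 (Moving nodes).** The following networks exist, both with exact transforms and with NUFFTs.

(i) A NUFNO with moving nodes and mass resolution $\eta$, with
$$
L,\ d_v,\ w\lesssim1,\qquad M\lesssim\eta^{-1}.
$$

(ii) For each $N_p\ge2$ and $0<\tau\le\frac12$, a NUFNO with moving nodes whose error is at most $\tau$ at every particle of every configuration of $N_p$ equal particles, with
$$
L,\ d_v,\ w,\ M/N_p\le\log^C\big(N_p/(\delta\tau)\big).
$$

*Proof.* (i) Fix $j\in\mathcal J$ and put $W=\Lambda h_j\ge\delta$. With $\Delta(t)=\operatorname{dist}(t,\mathbb Z)$ and $s\in\{0,\frac18,\dots,\frac78\}^d$, define
$$
\psi_s(x)=\prod_{i=1}^d\big(8\Delta(x_i/W+s_i)-3\big)_+,\qquad\chi_s(x)=\prod_{i=1}^d\operatorname{clip}\big(8\Delta(x_i/W+s_i)-1\big),
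$$
and the cell index $Q_s(x)=\lfloor x/W+s\rfloor$. We have $\sum_s\psi_s=1$. The function
$$
\sum_s\psi_s(x)\chi_s(y)\mathbf 1\{Q_s(x)=Q_s(y)\}
$$
takes values in $[0,1]$, equals one for $|x-y|_\infty\le W/8$, and vanishes for $|x-y|_\infty>3W/4$. By (3) and (5), $E_j(x)/a_j$ is therefore within $Ce^{-c\Lambda^2}$ of
$$
\sum_s\psi_s(x)\sum_{|q|_\infty\le\Lambda^2}\gamma_q\,e^{2\pi iq\cdot x/W}\int_{Q_s(y)=Q_s(x)}e^{-2\pi iq\cdot y/W}\chi_s(y)\,d\mu(y).\tag{9}
$$

The cutoffs and cell indices are computed by short programs. Choose $1\le p\le C\lambda$ so that $t=x_i/W+s_i$ always lies in $[0,2^p)$. The successive folds $t\mapsto|t-2^l|$, $l=p-1,\dots,0$, preserve $\Delta$ and end in $[0,1]$, where $\Delta(t)=\frac12-|t-\frac12|$. Starting again from the original $t$, the recursion
$$
b=\operatorname{clip}(8(t-2^l)),\qquad t\leftarrow t-2^lb,\qquad l=p-1,\dots,0,
$$
returns the binary digits of $\lfloor t\rfloor$ exactly if $\Delta(t)\ge\frac18$. We thus obtain the $n=dp$ bits of $Q_s$ wherever $\chi_s>0$, and in particular wherever $\psi_s>0$.

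Apply Lemma 5 with $\beta=c\theta/(n+1)$ to the real and imaginary parts of the $\lesssim1$ integrals in (9). Since $\sum_q|\gamma_q|\le C$, the real part of the result, multiplied by $a_j$, satisfies (6). Lemmas 4 and 3 give the network.

(ii) Use the same construction with $\eta=\eta_0\tau\delta^{d-1}/N_p$, but take $\beta=1/((n+1)N_p)$. If $x$ is a particle and $\psi_s(x)>0$, then $\chi_s(x)=1$. Its cell therefore has $\chi_s\mu$-mass at least $1/N_p=(n+1)\beta$. By Lemma 5, the integrals in (9) have error $O(\theta^2)$, so (6) holds at every particle. Lemmas 4 and 3 and (1) bound the error there by $2\eta\delta^{1-d}\le\tau$. ∎

**Theorem 3 (Theorem 1 is sharp).** For every $m$ there is a NUFNO with fixed nodes and mass resolution $\eta$, both with exact transforms and with NUFFTs, such that
$$
d_v,\ w\lesssim1,\qquad L\lesssim\min\{\eta^{-1},\,1+(m\delta)^{-d}\}.
$$

*Proof.* The bound $L\lesssim\eta^{-1}$ follows from the proof of Theorem 2(i), using the fixed-node version of Lemma 5.

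For the other bound, apply (5) with the integer $W=\lceil2+\Lambda h_j\rceil$, so that it holds for all $z=x-y$ with $x,y\in\Omega$. If $h_j\ge1$, there are $\lesssim1$ frequencies $q/W$. If $h_j<1$, they have size $\lesssim1/\delta$ and lie in $W^d\lesssim1$ cosets of $\mathbb Z^d$. In either case they are covered by $\lesssim1+(m\delta)^{-d}$ disjoint blocks $\xi+\mathcal K_m$.

The contribution of one block is obtained by transforming $e^{-2\pi i\xi\cdot y}$, applying the coefficients $\gamma_q$, and multiplying the result by $e^{2\pi i\xi\cdot x}$. This takes a bounded number of real instructions. Accumulating the blocks gives a tame program that satisfies (6), and Lemmas 4 and 3 apply. ∎

## 5. The roles of nonlinearity and depth

A *solver with $D$ sums*, $D\ge1$, computes
$$
s_i=\int\varphi_i(y;s_1,\dots,s_{i-1})\,d\mu(y)\quad(i\le D),\qquad\mathcal G[\mu](x)=F(x;s_1,\dots,s_D),
$$
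with continuous real $\varphi_i$ and continuous $F$. It is *nonadaptive* if no $\varphi_i$ depends on earlier sums, and *linear* if, in addition, $F$ is linear in the sums. PIF and PIC with continuous shape functions are linear. A NUFNO with exact transforms has $D\le2Ld_vM$, and it is nonadaptive if $L=1$. When the particles are distributed over processors, $D$ is the number of global scalar reductions.

**Theorem 4 (Three classes of solvers).** The least number of sums needed for mass resolution $\eta$ satisfies
$$
D_{\rm linear}\approx\delta^{-d},\qquad D_{\rm nonadaptive}\approx\min\{\eta^{-2},\delta^{-d}\},\qquad D_{\rm general}\approx\min\{\eta^{-1},\delta^{-d}\}.
$$

*Proof.* *Upper bounds.* Summing the plane waves in the proof of Theorem 3 without thresholding gives a linear solver with $\lesssim\delta^{-d}$ sums. By (3)–(5) its error is at most $C\theta$, which is at most $\mathcal N_\eta$ by (1). Theorem 2(i) gives $D_{\rm general}\lesssim\eta^{-1}$.

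For the nonadaptive bound, write the same plane-wave sum at scale $j$ as the expectation of a random plane wave of amplitude at most $C$, by drawing $q$ with probability proportional to $|\gamma_q|$. These waves have Lipschitz constants $\lesssim1/\delta$, so it suffices to control the sampling error on a net of $e^{C\lambda}$ points in $[-1,1]^d$. By Hoeffding's inequality and a union bound, some average of $\lceil C\lambda\theta^{-2}\rceil$ samples has uniform error at most $\theta/2$. This gives (6) from $\lesssim\eta^{-2}$ fixed sums, and Lemma 4 applies.

*General lower bound.* The sums depend continuously on the particle positions. Apply Lemma 2 with $U=\Omega$ and $N_p$ large, and use (1).

*Nonadaptive lower bound.* We may assume $D\le c\delta^{-d}$. Take $n=2D$ sites as in Lemma 1 and put $y_j^\pm=z_j\pm\delta e_1$. Let $\Pi$ be the orthogonal projection onto the space of $v\in\mathbb R^n$ with
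$$
\sum_jv_j\big(\varphi_i(y_j^+)-\varphi_i(y_j^-)\big)=0\qquad(i\le D).
$$
Its trace is at least $n/2$, so some column of $\Pi$ has an entry at least $\frac12$ and Euclidean norm at most one. Rescaling this column gives $v$ in the range of $\Pi$ with $\|v\|_1=1$ and $\|v\|_\infty\ge1/(2\sqrt n)$.

Let $\mu_\pm$ put mass $|v_j|$ at $z_j\pm\operatorname{sgn}(v_j)\delta e_1$. These measures have the same sums, and hence the same output. At an index $i$ with $|v_i|=\|v\|_\infty$, Lemma 1 and (1) give
$$
c_*\delta^{1-d}\|v\|_\infty\le\Big|\sum_jv_j\Phi_i(\Delta_j(1))\Big|=|\Phi_i(E[\mu_+]-E[\mu_-])|\le8\eta\delta^{1-d}.
$$
Thus $D\ge c\eta^{-2}$.

*Linear lower bound.* We may assume that $\delta$ is small. Take $n\ge c\delta^{-d}$ sites, and let $\mu_j^\pm$ be the unit mass at $y_j^\pm$. The matrix
$$
H_{ij}=\delta^{d-1}\Phi_i\big(\mathcal G[\mu_j^+]-\mathcal G[\mu_j^-]\big)
$$
has rank at most $D$. For a unit mass at $y$, the tolerance is $\mathcal N_\eta=\eta(|x-y|+\delta)^{1-d}$. Therefore
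$$
H_{ii}\ge2c_*-4\eta\ge c_*,\qquad|H_{ij}|\le C(1+|z_i-z_j|/\delta)^{1-d}.
$$
Since $2d-2\ge d$, summing over the lattice gives $\|H\|_F^2\le Cn\lambda$. The Cauchy–Schwarz inequality for the singular values now yields $D\ge(\operatorname{tr}H)^2/\|H\|_F^2\ge cn/\lambda$. ∎

The gain from adaptivity persists without softening. For $d<p<\infty$, let $\mathcal C_p$ be the set of probability densities on $\Omega$ with $\|\rho\|_{L^p}\le3$, and let $E^0[\rho]$ be the field with kernel $K^0(z)=z/|z|^d$. In the next theorem the constants may also depend on $p$.

**Theorem 5 (Optimal rates for the Coulomb field).** As $D\to\infty$, the infimum of
$$
\sup_{\rho\in\mathcal C_p}\|\mathcal G[\rho]-E^0[\rho]\|_{L^\infty(\Omega)}
$$
over solvers with $D$ sums is, up to powers of $\log D$,
$$
D^{-\frac{p-d}{d(p-1)}}\ \text{ for general solvers},\qquad D^{-\frac{p-d}{dp}}\ \text{ for linear or nonadaptive solvers}.
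$$
A NUFNO with moving nodes attains the first rate with $L,d_v\le\log^CD$.

*Proof.* *Upper bounds.* Let $p'$ be the conjugate exponent. The difference $K-K^0$ belongs to $L^{p'}(\mathbb R^d)$, because $(d-1)p'<d$ and it decays like $|z|^{-d-1}$. Scaling and Hölder's inequality give $|E[\rho]-E^0[\rho]|\le C\delta^{1-d/p}$.

Choose $\eta=\delta^{d-d/p}$. A ball of radius $t$ has mass at most $Ct^{d-d/p}$, so $r\ge c\delta$. Splitting the integral in $\mathcal N_\eta$ at $|x-y|=\delta$ gives
$$
\mathcal N_\eta\le C\delta^{1-d/p}+C\eta\delta^{1-d}\le C\delta^{1-d/p}.
$$
The total error $C\delta^{1-d/p}$ is thus attained with $\lesssim\delta^{-(d-d/p)}$ sums by Theorem 2(i), and with $\lesssim\delta^{-d}$ sums by the linear solver of Theorem 4. Solving for $\delta$ gives the two rates.

*Lower bounds.* By Gauss's law, for a cube $U\subset\Omega$ of side $h$ and bounded $f$,
$$
\|E^0[f]\|_{L^\infty(\Omega)}\ge ch^{1-d}\Big|\int_Uf\Big|.\tag{10}
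$$
In each case we find two densities in $\mathcal C_p$ with the same sums and apply (10) to their difference.

For a general solver, let $V$ be the span of the constant function and the $D$ test functions used on the input $\rho=1$. Put $n=D+1$. By Auerbach's lemma, $V$ has a basis $(f_a)$ with $\|f_a\|_1=1$ in which the coefficients of any $f\in V$ are bounded by $\|f\|_1$. Hence $|f|\le\|f\|_1\sum_a|f_a|$.

Let $h$ be the smallest reciprocal of an integer with $h^{d-d/p}\ge1/n$, and partition $\Omega$ into cubes of side $h$. On one of them, $U$, the mean of $\sum_a|f_a|$ is at most $n$. The functional $f\mapsto h^{-d}\int_Uf$ therefore has norm at most $n$ on $V\subset L^1$. By the Hahn–Banach theorem it is represented by some $g$ with $\|g\|_\infty\le n$. Set
$$
\rho=1+\frac{h^{-d}\mathbf 1_U-g}{n}.
$$
This function is nonnegative, has norm at most $3$ in $L^p$, and has the same integrals as $1$ against $V$. So $\rho\in\mathcal C_p$, and by induction it produces the same sums as $1$. Moreover $\int_U(\rho-1)\ge1/n-h^d\ge1/(2n)$ for large $D$. By (10), the error is at least $ch^{1-d}/n\ge cD^{-(p-d)/(d(p-1))}$.

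For a nonadaptive solver, partition $\Omega$ into between $2(D+1)$ and $CD$ equal cubes $U_j$ of side $h$. The projection argument of Theorem 4 gives $v$ with $\|v\|_2\le1$ and some $v_i\ge\frac12$, such that $f=h^{-d/p}\sum_jv_j\mathbf 1_{U_j}$ is orthogonal to $1,\varphi_1,\dots,\varphi_D$. Since $p>2$, we have $\|f\|_p\le1$. With $f_\pm$ the positive and negative parts of $f$, the densities $f_\pm+1-\|f_\pm\|_1$ belong to $\mathcal C_p$ and differ by $f$. By (10), the error is at least $ch^{1-d/p}\ge cD^{-(p-d)/(dp)}$. ∎

## 6. Computational complexity

By [1, Proposition 6], one evaluation with NUFFTs and a projection of width $O(d_v)$ costs, up to constants,
$$
T=Ld_v\big[(w^d+d_v)N_p+(d_v+\log M)M\big].
$$
Moving nodes do not change this order. They require computing the nodes and their window weights once per layer, in place of once per evaluation.

**Corollary 1 (Cost of adaptivity).** Let $N_p\ge1/\eta$. With fixed nodes, mass resolution $\eta$ requires
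$$
T\ge c\min\{N_p/\eta,\ N_p+(w\delta)^{-d}\},
$$
and it is attained with $w\lesssim1$ and $T\lesssim\min\{N_p/\eta,N_p+\delta^{-d}\}$. With moving nodes it is attained with $T\lesssim N_p$.

Computing the field at all $N_p$ equal particles to accuracy $\tau\le1/N_p$, for every configuration, requires $T\ge c\min\{N_p^2,(w\delta)^{-d}\}$ with fixed nodes. With moving nodes, $T\le N_p\log^C(N_p/(\delta\tau))$ suffices.

*Proof.* Theorem 1 gives either $Ld_vw^d\ge c/\eta$ or $Ld_vM\ge c(w\delta)^{-d}$, and always $T\ge N_p$. The upper bounds follow from Theorem 3, with $m=1$ or $m=\lceil1/\delta\rceil$, and from Theorem 2(i). For the second paragraph, accuracy $\tau$ implies (2) with $\eta=1/N_p$, and Theorem 2(ii) gives the upper bound. ∎

**Remark 2 (Scope).** (a) The upper bounds assert that suitable weights exist. They do not show that training finds them, and the powers of the logarithm have not been optimized. (b) The lower bounds concern the worst configuration and do not conflict with the accuracy reported in [1] on its benchmarks. (c) Theorem 1 does not cover direct transforms in infinite precision with unrestricted weights. For that case we obtain only $Ld_vM\ge c\min\{\eta^{-1},\delta^{-d}\}$, from Lemma 2. (d) All results concern one field evaluation, not the stability of the time loop.

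## 7. Conclusions

Although the Coulomb field is linear in the charge, a nonlinear operator on measures can compute it to a given mass resolution from far fewer sums than any linear solver. Nonlinearity reduces the dependence on the softening length from $\delta^{-d}$ to a power of $\log(1/\delta)$. Depth then reduces the dependence on the mass resolution from $\eta^{-2}$ to the optimal $\eta^{-1}$.

The NEOPIC architecture can attain this number of sums, but it pays for them at every particle, because a small cluster reaches the Fourier modes through only $w^d$ numbers per channel and layer. Moving the nodes makes all modes available to the cluster and recovers the complexity of a tree code up to logarithms. Whether training discovers such addresses, and whether they pay off at practical sizes, remains to be tested numerically.
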